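# A SHORT PROOF OF THE EXPONENTIAL WORST CASE FOR RECURSIVE BOUND PROPAGATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2020, Cheung gave a recursive formulation of the bound propagation algorithm of Korovin and Voronkov. He showed that, with suitably chosen variables and values, it makes $2^n-2$ assignments on a certain system of $n+1$ linear inequalities in $n$ free variables. We give a short proof of this result by counting the rows used in a certificate of infeasibility. The proof shows more: on that system, every run of Cheung's formulation makes exactly $2^n-2$ assignments, whatever variables and real values are chosen.

**Key words.** bound propagation, linear inequalities, Farkas certificate, worst-case running time.

## 1. Introduction

In 2011, Korovin and Voronkov [4] carried the search procedure of Boolean satisfiability solvers over to systems of linear inequalities. Their algorithm alternates between tightening bounds and fixing variables, and it converts each failed assignment into a better bound. They proved that it is correct and terminates. Dragan, Korovin, Kovács and Voronkov [2] implemented it with various strategies for selecting variables and values.

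Cheung [1] recast the algorithm as a recursion that returns either a solution or a Farkas certificate, and proved that this recursion can take exponential time [1, Lemma 5.1 and Corollary 5.1]. His proof, the only one we know of, constructs one bad run. It assigns each variable first zero and then a sufficiently large value. It checks that both subproblems inherit a list of inequalities on their right-hand sides, and it carries explicit formulas for the certificates and bounds through an induction.

We keep Cheung's system and replace the computation by a count. In a subproblem with $k$ variables, all but $k$ of the constraints have the same left-hand side, and the algorithm uses only the strongest of these. So the certificate it returns has at most $k+1$ rows. A certificate for the parent problem needs at least $k+2$. Hence no single subproblem refutes its parent, and the recursion must branch at every level. The chosen values play no part in this argument, so it applies to every run (Theorem 5.1).

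Sections 2–4 state the algorithm and prove the facts about it that we need, so that no result of [1] is assumed. They condense the correctness and termination arguments of [1], and we claim no new idea there. The new proof is in Section 5.

## 2. Preliminaries

As in [1], a system has the form $Ax\ge b$ with
$$A=\begin{bmatrix}B\\ I_n\\ -I_n\end{bmatrix}\in\mathbb R^{m\times n}.$$
The rows of $B$ are the *constraints*, and their right-hand sides are real. The last $2n$ rows are the *bounds* $l\ge b_l$. They are indexed by the *literals* $l=\pm x_j$, and $b_l\in\mathbb R\cup\{-\infty\}$. We put $0\cdot(-\infty)=0$. Subscripts on matrices select columns, and $e_i$ denotes a unit vector. Values assigned to variables are real; this is the regular mode of [1].

A *certificate* for $Ax\ge b$ is a vector $y\ge0$ with $y^\mathsf{T}A=0$ and $y^\mathsf{T}b>0$. A system with a certificate has no solution. We say that $y$ *uses* row $i$ if $y_i>0$. A certificate cannot use a bound whose right-hand side is $-\infty$.

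A system is *admissible* if no constraint reads $0\ge b_i$ with $b_i>0$. This assumption is implicit in [1] and is needed there too, since the algorithm would accept the one-variable system $0x_1\ge1$. It costs nothing, because such a row $i$ gives the certificate $e_i$ at once.

## 3. Bound propagation

The algorithm keeps a current right-hand side $p$, initially $b$, and a matrix $P$, initially $I_m$. The columns of $P$ record how the current rows follow from the input. In the notation of [1], $p=b^p$ and $P=[\,I_{m\times(m-2n)}\ \ U\,]$. A variable $v$ is *in conflict* if $p_v+p_{-v}>0$.

A vector $d\ge0$ *induces* the literal $l$ if $d^\mathsf{T}Ax=l$ identically. All changes to $p$ and $P$ are made by the following operation on such a vector.

> **Tighten**$(d)$: if $d^\mathsf{T}p>p_l$, then set $p_l\leftarrow d^\mathsf{T}p$ and $P_l\leftarrow Pd$.

**Lemma 3.1.** *At all times $p\ge b$, and if $z$ is a certificate for $Ax\ge p$, then $Pz$ is a certificate for $Ax\ge b$.*

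*Proof.* The entries of $p$ never decrease. The relations $P\ge0$, $P^\mathsf{T}A=A$ and $P^\mathsf{T}b=p$ hold initially. Tighten preserves them, since $Pd\ge0$, $(Pd)^\mathsf{T}A=d^\mathsf{T}A$ and $(Pd)^\mathsf{T}b=d^\mathsf{T}p$. Applying the same identities to $z$ gives the claim. □

For $B_{ij}\ne0$, take constraint $i$, cancel each variable other than $x_j$ by adding a multiple of one of its bounds, and divide by $|B_{ij}|$. The multipliers form a vector $d^{ij}$ that depends only on $A$ and induces $x_j$ or $-x_j$. Fix a positive integer $D$.

**Algorithm 1 (limited bound propagation).** A *sweep* applies Tighten$(d^{ij})$ to all pairs with $B_{ij}\ne0$, in lexicographic order. Perform sweeps, stopping after the first one at whose end some variable is in conflict, or some bound has been improved at least $D$ times in total, or nothing has changed during the sweep.

(Line 7 of Algorithm 1 in [1] prints $d^\mathsf{T}b$ where its analysis uses $d^\mathsf{T}b^p$. We follow the analysis. The two readings agree on the system of Section 5.)

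There are at most $2nD$ sweeps, and the final $P$ is determined by which Tighten steps succeed. Thus, for fixed $A$ and $D$, Algorithm 1 can produce only finitely many matrices $P$.

## 4. The recursive algorithm

The following is Algorithm 2 of [1] in our notation. There the update in line 11 is unconditional, which by Lemma 4.1 makes no difference.

**Algorithm 2.** Input: an admissible system $Ax\ge b$.

```
 1  run Algorithm 1 to obtain p and P
 2  if no variable is in conflict then
 3     choose a variable v
 4     repeat
 5        assign to v a real value c with p_v ≤ c ≤ −p_{−v}
 6        if v is the only variable, return c
 7        call Algorithm 2 on the system obtained from Ax ≥ p
             by substituting c for v and deleting the bounds of v
 8        if a solution is returned, return it extended by v = c
 9        let y be the certificate returned, padded with
             y_v = y_{−v} = 0, and let α = yᵀA_v
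10        if α = 0, return Py
11        Tighten(y/|α|)
12     until v is in conflict
13  choose a variable u in conflict and return P_u + P_{−u}
```

An *assignment* is an execution of line 5. A call made in line 7 is a *child* of the current call.

**Lemma 4.1.** *Suppose that a child returns a certificate for its own system. If $\alpha=0$, then $y$ is a certificate for $Ax\ge p$. Otherwise $d=y/|\alpha|$ strictly improves one bound of $v$, and the same $d$ does not occur again in the current call.*

*Proof.* The hypothesis says that $y\ge0$, $y^\mathsf{T}Ax=\alpha v$ and $y^\mathsf{T}p>\alpha c$. This settles the case $\alpha=0$. Otherwise $d$ induces $l=\operatorname{sgn}(\alpha)v$, and
$$d^\mathsf{T}p>\operatorname{sgn}(\alpha)c\ge p_l .$$
The loop changes $p$ only in the entries $\pm v$, where $d$ vanishes. So after line 11 we have $p_l\ge d^\mathsf{T}p$ for the rest of the call, and the displayed inequality cannot hold for $d$ again. □

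**Theorem 4.1** ([1]; see also [4]). *On an admissible system, every run of Algorithm 2 terminates and returns a solution or a certificate.*

*Proof.* We use induction on $n$, and prove also that for fixed $A$ and $D$ only finitely many certificates can be returned, over all $b$ and all runs.

The first sweep turns every constraint involving $v$ alone into a bound, so $c$ satisfies all such constraints. Hence line 6 returns a solution, and every child receives an admissible system, to which the induction hypothesis applies. Line 8 returns a solution because $p\ge b$. Lines 10 and 13 return certificates by Lemma 3.1, applied to $y$ and to $e_u+e_{-u}$.

A child has one of at most $n$ possible matrices, so $y$ ranges over a finite set depending only on $A$ and $D$. By Lemma 4.1 the loop ends.

Finally, let $P^0$ be the value of $P$ after line 1. The loop changes only the columns $\pm v$ of $P$, so $Py=P^0y$ throughout. A returned certificate is therefore either $P^0y$ or a sum of two vectors, each of which is a column of $P^0$ or has the form $P^0y/|\alpha|$. There are finitely many possibilities. □

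## 5. Exponential worst-case running time

Consider the following constraints, numbered $1,\dots,n+1$, with no finite bounds:
$$
\begin{aligned}
x_1+\dots+x_n-(n+1)x_i&\ge0\qquad(i=1,\dots,n),\\
x_1+\dots+x_n&\ge2.
\end{aligned}\tag{1}
$$
Up to the naming of the variables, this is the system of [1, Corollary 5.1]. It is infeasible, since its constraints add up to $0\ge2$.

**Theorem 5.1.** *For all positive integers $n$ and $D$, every run of Algorithm 2 on system (1) makes exactly $2^n-2$ assignments. In particular, the worst-case running time of Algorithm 2 is exponential in the number of variables.*

*Proof.* Every call receives an infeasible system and so returns a certificate. For a given call, let $F$ be the set of indices of its variables. If $|F|=1$, the call makes no assignment, since line 6 would return a solution. We refer to such a call as a *leaf*.

If $|F|\ge2$ and no bound is finite, propagation changes nothing, because every constraint involves every variable. The loop then changes only the bounds of $v$, which are not passed to the children. Thus every call starts with no finite bounds, and certificates use only the rows $1,\dots,n+1$.

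The rows outside $F$ all have the left-hand side $\sum_{j\in F}x_j$. Call the one with the largest right-hand side the *leader* of the call, taking the first in case of a tie.

**(a)** *Every certificate for the system of a call uses at least $|F|+1$ rows.*

Let $t>0$ be the sum of the entries of the certificate $y$. The column of $x_j$ gives
$$y_j=\frac{t}{n+1}\qquad(j\in F).\tag{2}$$
So all rows in $F$ are used. Their total weight is less than $t$, so some other row is used too.

**(b)** *The certificate returned by a call uses no row outside $F$ except the leader.*

Let $r$ be another row outside $F$. Further assignments shift the right-hand sides of $r$ and of the leader equally. So in every leaf at or below the call, the lower bound given by $r$ is either weaker than the leader's, or equal to it and examined later. Hence $r$ does not supply the final bound. A leaf returns a combination of the two rows that supply its final bounds. Any other call has $P=I$ after line 1, and so returns a combination of its children's certificates. Therefore $r$ is not used.

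**(c)** *A call that is not a leaf has exactly two children.*

By (b), a child's certificate uses at most $(|F|-1)+1=|F|$ rows. By (a), it is not a certificate for the current system, so $\alpha\ne0$ by Lemma 4.1. The call can therefore end only with $v$ in conflict. This requires two finite bounds, and each child supplies one. So there are at least two children.

If $v=x_j$, the leader of a child is either the current leader or row $j$. By (b) and (2), a child's certificate is determined up to a positive factor by its leader. So $y/|\alpha|$ has at most two possible values, and neither can occur twice by Lemma 4.1. This proves (c).

The calls thus form a complete binary tree with $n$ levels. The assignments correspond to its $2^n-2$ edges. □

**Example 5.1.** Let $n=2$ and assign $x_1=c$. The child receives
$$x_2\ge2c,\qquad -2x_2\ge-c,\qquad x_2\ge2-c.$$
If $c<2/3$, the leader is row 3, and rows 2 and 3 yield $x_1\ge4/3$. If $c\ge2/3$, the leader is row 1, and rows 1 and 2 yield $x_1\le0$. Either bound forces the next value of $c$ into the other case, and the call ends after two assignments.

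## 6. Final remarks

The proof of Theorem 5.1 uses nothing about the right-hand sides of the constraints except that the system is infeasible. It applies unchanged to an infeasible system with $k\le n$ free variables, $k$ rows with left-hand sides $x_1+\dots+x_k-(n+1)x_i$, and any positive number of rows with left-hand side $x_1+\dots+x_k$. Every run then makes $2^k-2$ assignments. This covers all the systems of [1, Lemma 5.1].

The theorem shows that no rule for selecting variables or values can make Algorithm 2 run in polynomial time. It concerns the formulation in [1], in which a call retains only the bounds it has derived on its own variables. We make no claim about methods that add derived inequalities to the system, such as conflict resolution [3].

## References

[1] K. K. H. Cheung. Bound propagation for linear inequalities revisited. Preprint, Optimization Online, 2020. https://optimization-online.org/2020/07/7916/

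[2] I. Dragan, K. Korovin, L. Kovács, and A. Voronkov. Bound propagation for arithmetic reasoning in Vampire. In *15th International Symposium on Symbolic and Numeric Algorithms for Scientific Computing*, pages 169–176, 2013.

[3] K. Korovin, N. Tsiskaridze, and A. Voronkov. Conflict resolution. In *Principles and Practice of Constraint Programming (CP 2009)*, volume 5732 of *Lecture Notes in Computer Science*, pages 509–523. Springer, 2009.

[4] K. Korovin and A. Voronkov. Solving systems of linear inequalities by bound propagation. In *Proceedings of the 23rd International Conference on Automated Deduction*, volume 6803 of *Lecture Notes in Computer Science*, pages 369–383. Springer, 2011.
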